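# The resolution level in locally adaptive estimation: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of inhomogeneous smoothness is observed in Gaussian white noise. Lepskii and Spokoiny found the smallest window on which its smoothness can be measured if an estimator is to attain the corresponding local rate. We give a short, self-contained proof of their lower and upper bounds, for all $L_p$-losses, $1\le p\le\infty$, and with the same dependence on the window size. The lower bounds come from one prior. The upper bounds come from one pathwise inequality, so that no probability of selecting a wrong smoothness has to be estimated.

*Mathematics Subject Classification.* Primary 62G07; Secondary 62G20.

## 1. Introduction

We study the recovery of a function $f$ on $[0,1]$ from the observation

$$dX(t)=f(t)\,dt+\varepsilon\,dW(t),$$

where $W$ is a standard Wiener process and $\varepsilon$ is small. On a Hölder class the best rate of estimation is determined by the Hölder exponent (Ibragimov and Khasminskii, 1981). One exponent, however, is a poor description of a function that is rough in some places and smooth in others.

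Lepskii and Spokoiny (1994) attach to each point $t$ the exponent of $f$ on $[t-\delta,t+\delta]$, capped at a value $\beta^*$, and divide the error at $t$ by the rate for that exponent. How small can $\delta$ be if the resulting risk is to stay bounded? They show that the critical size, the *resolution level* $\delta_\varepsilon^*$, is the bandwidth corresponding to $\beta^*$. For $\delta=a\delta_\varepsilon^*$ with $a\le1$, the best normalized error is of order $a^{-1/2}$.

Their upper bounds use kernel estimators indexed by a net of exponents and compared pairwise, as in Lepskii (1991). The probability of each wrong choice is bounded and then combined with the loss by the Cauchy–Schwarz inequality. This is done separately for $p<\infty$ and $p=\infty$, and it rests on estimates for smoothed white noise whose proof is omitted. Their lower bounds use two priors, a renormalization lemma and a law of large numbers for likelihood ratios.

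The proof below makes three changes.

1. On each block of length about $\delta$ we refine a piecewise polynomial fit and keep the last refinement that changed it appreciably. Triangle inequalities bound the error by the local rate plus a random variable that does not depend on $f$. This step is the same for all $p$.
2. The noise in each fit is controlled by independent chi variables. One even moment (for $p<\infty$) and one exponential moment (for $p=\infty$) then replace all estimates for Gaussian processes.
3. Both lower bounds follow from guessing the same independent signs. For $p<\infty$ we count the mistakes, and for $p=\infty$ one mistake is enough.

The theorems are those of Lepskii and Spokoiny, and the separate devices have precedents. What is offered here is the short route obtained by combining them. Comparing only consecutive estimators is a known form of Lepskii's method in inverse problems; see Hämarik and Raus (2009) and Hofmann, Hofmann, Mathé and Plato (2020, Section 3.2), whose estimate (25) is the telescoping step of our Lemma 1. A deterministic treatment of the method is in Mathé (2006). Carrying the excess of the noise over its threshold as a remainder is the idea of Goldenshluger and Lepski (2011). Their rule compares all pairs and is analysed with concentration inequalities for suprema, and neither is needed here. Independent signs are the standard prior of Assouad (1983) and, for the sup-norm, of Korostelev (1993).

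We know of no other proof of all four bounds. The closest later results each concern one norm. Cai and Low (2005) treat squared loss on a shrinking neighbourhood. Gach, Nickl and Spokoiny (2013) and Ročková and Rousseau (2021) treat locally normalized sup-norm loss.

Section 2 contains the definitions, the theorems and the estimator. Section 3 contains the proofs.

## 2. Definitions and main results

### 2.1. Local smoothness

For $\beta>0$ let $m$ be the largest integer strictly less than $\beta$. For an interval $I$, write $f\in\Sigma(\beta,L,I)$ if $f$ is $m$ times differentiable on $I$ and

$$|f^{(m)}(s)-f^{(m)}(t)|\le L|s-t|^{\beta-m},\qquad s,t\in I.$$

The numbers $\beta^*>0$ and $L>0$ are fixed throughout.

**Definition 1.** *Given $\delta>0$, call $\beta\in(0,\beta^*]$ admissible at $t$ if $f\in\Sigma(\beta,L,[t-\delta,t+\delta])$. The class $\Sigma(\delta)$ consists of the functions that have an admissible exponent at every $t\in[0,1]$. For such $f$, let $\beta_f(t,\delta)$ be the supremum of the exponents admissible at $t$.*

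These are the definitions of Lepskii and Spokoiny, with evident misprints corrected. They observe $f$ slightly beyond $[0,1]$; one may instead cut the windows at $0$ and $1$. The proofs cover both conventions, since our estimator uses only $[0,1]$ and the functions in our lower bounds vanish outside it.

### 2.2. The model and the risk

For the model of Section 1 and $1\le p\le\infty$, put

$$\|g\|_{p,I}=\Big(\frac1{|I|}\int_I|g|^p\Big)^{1/p},\qquad \|g\|_{\infty,I}=\sup_I|g|,$$

omitting $I$ when $I=[0,1]$. We take $\varepsilon\le1/e$ and set

$$\eta=\begin{cases}\varepsilon,&p<\infty,\\ \varepsilon\sqrt{\ln(1/\varepsilon)},&p=\infty,\end{cases}\qquad\text{so that}\quad \varepsilon\le\eta\le\sqrt\varepsilon.$$

The bandwidth and the rate for the exponent $\beta$ are

$$\kappa(\beta)=\eta^{2/(2\beta+1)},\qquad \varphi(\beta)=\kappa(\beta)^\beta=\eta/\sqrt{\kappa(\beta)}.$$

The function $\varphi$ is continuous and decreasing. Write $\delta_\varepsilon^*=\kappa(\beta^*)$ and $\varphi^*=\varphi(\beta^*)$.

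**Definition 2.** *The risk of an estimator $\tilde f$ is*

$$R^{(p)}_\varepsilon(\tilde f,\delta)=\sup_{f\in\Sigma(\delta)}E_f\left\|\frac{\tilde f-f}{\varphi(\beta_f(\cdot,\delta))}\right\|_p^p\quad(p<\infty),\qquad 
R^{(\infty)}_\varepsilon(\tilde f,\delta)=\sup_{f\in\Sigma(\delta)}E_f\left\|\frac{\tilde f-f}{\varphi(\beta_f(\cdot,\delta))}\right\|_\infty.$$

### 2.3. Main results

Let $a\in(0,1]$. Constants denoted by $C$, with or without indices, are positive and depend at most on $p$, $\beta^*$ and $L$. The numbering of the theorems is that of Lepskii and Spokoiny (1994).

**Theorem 1** ($p<\infty$). *If $0<\delta_\varepsilon\le a\delta_\varepsilon^*$, then all estimators $\tilde f_\varepsilon$ satisfy*
$$\liminf_{\varepsilon\to0}R_\varepsilon^{(p)}(\tilde f_\varepsilon,\delta_\varepsilon)\ge C_1a^{-p/2}.$$

**Theorem 2** ($p=\infty$). *If $0<\delta_\varepsilon\le a\delta_\varepsilon^*$, then all estimators $\tilde f_\varepsilon$ satisfy*
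$$\liminf_{\varepsilon\to0}R_\varepsilon^{(\infty)}(\tilde f_\varepsilon,\delta_\varepsilon)\ge C_1'a^{-1/2}.$$

**Theorem 3** ($p<\infty$). *If $\delta_\varepsilon\ge a\delta_\varepsilon^*$, then the estimator $\hat f_\varepsilon$ of Section 2.4 satisfies*
$$\limsup_{\varepsilon\to0}R_\varepsilon^{(p)}(\hat f_\varepsilon,\delta_\varepsilon)\le C_2a^{-p/2}.$$

**Theorem 4** ($p=\infty$). *If $\delta_\varepsilon\ge a\delta_\varepsilon^*$, then the estimator $\hat f_\varepsilon$ of Section 2.4 satisfies*
$$\limsup_{\varepsilon\to0}R_\varepsilon^{(\infty)}(\hat f_\varepsilon,\delta_\varepsilon)\le C_2'a^{-1/2}.$$

*Remark.* Decreasing $\delta$ enlarges $\Sigma(\delta)$ and can only raise $\beta_f$, so it can only raise the risk. It therefore suffices to prove all four theorems for

$$\delta=a\delta_\varepsilon^*,\qquad\text{in which case}\qquad \eta/\sqrt\delta=\varphi^*/\sqrt a.\tag{2.1}$$

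We prove the inequalities, without the limits, for every $\varepsilon\le1/e$ such that

$$\delta\le1/8,\qquad \eta/\sqrt\delta<\min(1,L).\tag{2.2}$$

For fixed $a$ this holds for all small $\varepsilon$. From now on (2.1) and (2.2) are in force.

### 2.4. Construction of the estimator

Let $d=\lceil\beta^*\rceil$. By a polynomial we mean one of degree less than $d$. Equivalence of norms in finite dimension and an affine change of variable give a constant $D=D(d)$ with

$$\|Q\|_{\infty,J}\le D\|Q\|_{2,J}\qquad\text{for all polynomials }Q\text{ and intervals }J.\tag{2.3}$$

Divide $[0,1]$ into $\lceil1/\delta\rceil$ equal *blocks*, of length $h_0\in[\delta/2,\delta]$. For $k\ge0$, divide each block into $4^k$ equal *cells of level $k$*, of length $h_k=4^{-k}h_0$. Let $K$ be the first $k\ge0$ with $h_k\le\eta^2$. Since $\delta\ge\eta^2$ by (2.2), we have $h_K\ge\eta^2/4$.

On a cell $J$ of level $k$, take an orthonormal basis $\psi_{J,1},\dots,\psi_{J,d}$ of the polynomials in $L_2(J,dt)$, and put

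$$f_k(t)=\sum_{i=1}^d\psi_{J,i}(t)\int_J\psi_{J,i}\,dX,\qquad t\in J.$$

Let $\chi$ be the length of a standard Gaussian vector in $\mathbb R^d$. The thresholds are

$$\lambda_k=\frac{DA\varepsilon}{\sqrt{h_k}},\qquad A=\begin{cases}(2E\chi^p)^{1/p},&p<\infty,\\ 4\sqrt{\ln(1/\varepsilon)},&p=\infty.\end{cases}$$

Thus $\lambda_k=2^k\lambda_0=B\eta/\sqrt{h_k}$, where $B$ depends only on $p$ and $d$.

On each block $I$ set $\hat f_\varepsilon=f_{\hat k}$, where

$$\hat k=\max\{1\le k\le K:\ \|f_k-f_{k-1}\|_{p,I}>4\lambda_k\},\qquad\max\emptyset=0.$$

The estimator does not use $L$.

## 3. Proofs of the theorems

### 3.1. Proof of Theorems 1 and 2

Divide $[0,1]$ into $N=\lfloor1/(8\delta)\rfloor$ equal intervals. Their length lies in $[8\delta,16\delta]$. Let $g_i$ equal $1$ on the middle half of the $i$-th interval, vanish outside that interval, and be continuous and linear on its two outer quarters. For $\theta\in\{-1,1\}^N$ put

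$$f_\theta=\mu\sum_{i=1}^N\theta_ig_i,\qquad \mu=\frac{c\eta}{\sqrt\delta}=\frac{c\varphi^*}{\sqrt a},$$

where $c=1$ for $p<\infty$ and $c=\frac14(2\beta^*+1)^{-1/2}$ for $p=\infty$.

The slopes of $f_\theta$ are at most $\mu/(2\delta)$ in absolute value. Hence, for $|s-t|\le2\delta$ and $0<\beta\le1$,

$$|f_\theta(s)-f_\theta(t)|\le\mu(2\delta)^{-\beta}|s-t|^\beta.$$

As $\mu<L$, every small enough $\beta$ is admissible everywhere, and $f_\theta\in\Sigma(\delta)$. Let $T_i$ be the middle quarter of the $i$-th interval. For $t\in T_i$ the function $f_\theta$ is constant on $[t-\delta,t+\delta]$, so the error on $T_i$ is normalized by $\varphi^*$.

Given an estimator $\tilde f$, guess $\theta_i$ by the sign of $\int_{T_i}\tilde f$, choosing $+1$ if the integral is zero or undefined. A wrong guess forces $\|\tilde f-f_\theta\|_{p,T_i}\ge\|\tilde f-f_\theta\|_{1,T_i}\ge\mu$. Draw $\theta$ uniformly, and let $M$ be the number of wrong guesses. Since $|T_i|=1/(4N)$,

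$$R_\varepsilon^{(p)}(\tilde f,\delta)\ge a^{-p/2}\,\frac{EM}{4N},\qquad R_\varepsilon^{(\infty)}(\tilde f,\delta)\ge c\,a^{-1/2}\,P(M\ge1).\tag{3.1}$$

Put

$$Y_i=\frac1{\varepsilon\|g_i\|_2}\int g_i\,dX,\qquad \gamma=\frac{\mu\|g_i\|_2}{\varepsilon}\le\frac{4c\eta}\varepsilon.$$

Given $\theta$, the $Y_i$ are independent and normal with means $\gamma\theta_i$ and variance $1$. By the Cameron–Martin formula, the likelihood of $\theta$ is proportional to $\prod_i\exp(\gamma\theta_iY_i)$. So, given $X$, the $\theta_i$ are independent and the more probable value of $\theta_i$ is $\operatorname{sign}Y_i$. These signs therefore minimize both $EM$ and $P(M\ge1)$. They are wrong independently, each with probability $q=\Phi(-\gamma)$, where $\Phi$ is the standard normal distribution function. Thus for every estimator

$$EM\ge Nq,\qquad P(M\ge1)\ge1-(1-q)^N\ge1-e^{-Nq}.$$

For $p<\infty$ we have $\gamma\le4$, and (3.1) gives Theorem 1 with $C_1=\Phi(-4)/4$.

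For $p=\infty$ we have $\gamma^2\le\ln(1/\varepsilon)/(2\beta^*+1)$. Using $\eta^2\le\varepsilon$, we get

$$q\ge\frac{e^{-(\gamma+1)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-\gamma^2}}7\ge\frac{\varepsilon^{1/(2\beta^*+1)}}7\ge\frac{\delta_\varepsilon^*}7\ge\frac\delta7\ge\frac1{112N}.$$

Now (3.1) gives Theorem 2 with $C_1'=c\,(1-e^{-1/112})$. $\square$

### 3.2. Properties of the estimator

The first lemma is all that we need to know about the selection rule.

**Lemma 1.** *Let $I$ be a block, $0\le j\le K$ and $\rho\ge0$. If $\|f_k-f\|_{p,I}\le\lambda_k+\rho$ for all $j\le k\le K$, then*
$$\|\hat f_\varepsilon-f\|_{p,I}\le9\lambda_j+2\rho.$$

*Proof.* All norms are $\|\cdot\|_{p,I}$. If $\hat k\le j$, then

$$\|f_{\hat k}-f_j\|\le\sum_{\hat k<k\le j}4\lambda_k\le8\lambda_j,$$

so the error is at most $9\lambda_j+\rho$. If $\hat k>j$, then

$$4\lambda_{\hat k}<\|f_{\hat k}-f\|+\|f_{\hat k-1}-f\|\le2\lambda_{\hat k}+2\rho.$$

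Hence $\lambda_{\hat k}<\rho$, and the error is at most $2\rho$. $\square$

Write $f_k=P_kf+Z_k$. Here $P_k$ is the orthogonal projection onto the polynomials on each cell $J$ of level $k$, and $Z_k=\varepsilon\sum_i\psi_{J,i}\int_J\psi_{J,i}\,dW$ on $J$. For a block $I$ put

$$U_I=\max_{0\le k\le K}\big(\|Z_k\|_{p,I}-\lambda_k\big)_+.$$

This variable does not depend on $f$.

**Lemma 2.**

(i) *If $f\in\Sigma(\beta,L,I)$ with $\beta\le\beta^*$, then $\|P_kf-f\|_{\infty,I}\le(1+D)Lh_k^\beta$.*

(ii) *If $p<\infty$, then $EU_I^p\le C\lambda_0^p$ for every block $I$.*

(iii) *If $p=\infty$, then $E\max_IU_I\le C\lambda_0$.*

*Proof.* (i) On a cell $J\subset I$ of level $k$, a Taylor polynomial $Q$ of order $m<d$ satisfies $\|f-Q\|_{\infty,J}\le Lh_k^\beta$. On $J$ we have $P_kf-f=P_k(f-Q)-(f-Q)$, and $\|P_k(f-Q)\|_{\infty,J}\le D\|f-Q\|_{2,J}$ by (2.3). This proves (i).

For the other two parts, let $\chi_J$ be the length of the vector $(\int_J\psi_{J,i}\,dW)_{i\le d}$. Within one level the $\chi_J$ are independent copies of $\chi$. By (2.3),

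$$\|Z_k\|_{\infty,J}\le D\|Z_k\|_{2,J}=D\varepsilon h_k^{-1/2}\chi_J=\lambda_k\chi_J/A.\tag{3.2}$$

(ii) Let $r=\lceil p\rceil$. Let $S_k$ be the average of the independent centred variables $\chi_J^p/E\chi^p-1$ over the $n=4^k$ cells of level $k$ in $I$. By (3.2),

$$\|Z_k\|_{p,I}^p\le\lambda_k^p\,(1+S_k)/2.$$

So $\|Z_k\|_{p,I}>\lambda_k$ forces $S_k>1$, and then $(1+S_k)/2\le S_k^{2r}$. Consequently

$$U_I^p\le\sum_k\lambda_k^pS_k^{2r}.$$

In the expansion of $E(nS_k)^{2r}$, a term vanishes if some cell occurs in it exactly once. Every other term involves at most $r$ cells, so there are at most $r^{2r}n^r$ of them. By Hölder's inequality each is at most $E(\chi^p/E\chi^p-1)^{2r}$. Hence $ES_k^{2r}\le C4^{-kr}$, and

$$EU_I^p\le C\lambda_0^p\sum_{k\ge0}2^{k(p-2r)}\le 2C\lambda_0^p.$$

(iii) For $x>A\ge4$ we have $x-A\le(x^2-A^2)/4\le e^{(x^2-A^2)/4}$. Therefore

$$E(\chi-A)_+\le e^{-A^2/4}\,Ee^{\chi^2/4}=2^{d/2}\varepsilon^4.$$

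Since $h_K\ge\varepsilon^2/4$, each level $k\le K$ has at most $4\varepsilon^{-2}$ cells in $[0,1]$, and $\sum_{k\le K}\lambda_k\le2\lambda_0\sqrt{h_0/h_K}\le4\lambda_0/\varepsilon$. Summing over all levels and cells, (3.2) gives

$$E\max_IU_I\le\sum_{k\le K}\sum_J\frac{\lambda_k}A\,E(\chi_J-A)_+\le C\varepsilon\lambda_0.\qquad\square$$

### 3.3. Proof of Theorems 3 and 4

Fix $f\in\Sigma(\delta)$, a block $I$, a point $t\in I$ and an exponent $\beta$ admissible at $t$. Since $I\subset[t-\delta,t+\delta]$, we have $f\in\Sigma(\beta,L,I)$.

Let $j$ be the first $k\ge0$ with $h_k\le\kappa(\beta)$. As $\kappa(\beta)\ge\eta^2$, we have $j\le K$. Either $j=0$ or $h_j>\kappa(\beta)/4$, and in both cases

$$\lambda_j\le\lambda_0+2B\varphi(\beta).$$

For $j\le k\le K$ we have $h_k^\beta\le\varphi(\beta)$. By Lemma 2(i) and the definition of $U_I$, the hypothesis of Lemma 1 holds with $\rho=(1+D)L\varphi(\beta)+U_I$. Hence

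$$\|\hat f_\varepsilon-f\|_{p,I}\le C_0\,\varphi(\beta)+9\lambda_0+2U_I,\qquad C_0=18B+2(1+D)L.$$

This holds for every $t\in I$ and every $\beta$ admissible at $t$. By continuity of $\varphi$, we may replace $\varphi(\beta)$ by $w_I=\inf_{t\in I}\varphi(\beta_f(t,\delta))$, which is at least $\varphi^*$. Dividing by $w_I$ gives the pathwise bound

$$\left\|\frac{\hat f_\varepsilon-f}{\varphi(\beta_f(\cdot,\delta))}\right\|_{p,I}\le C_0+\frac{9\lambda_0+2U_I}{\varphi^*}.\tag{3.3}$$

Its right side does not depend on $f$. Moreover, (2.1) and $h_0\ge\delta/2$ give $\lambda_0/\varphi^*\le B\sqrt{2/a}$.

For $p<\infty$, raise (3.3) to the power $p$, average over the blocks and apply Lemma 2(ii). The risk is at most $C(1+a^{-p/2})$.

For $p=\infty$, take the maximum of (3.3) over the blocks and apply Lemma 2(iii). The risk is at most $C(1+a^{-1/2})$.

Since $a\le1$, Theorems 3 and 4 follow. $\square$
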